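\documentclass[10pt]{article}

\usepackage[margin = 1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage[english]{babel}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{A note on the network coloring game with fewer than $\Delta+1$ colors:
Nearly linear lower bounds for better-response play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the network coloring game, each vertex of an $n$-vertex graph of maximum
degree $\Delta$ repeatedly picks one of $k$ colors, hoping to differ from all
her neighbors. Fryganiotis, Papavassiliou and Pelekis showed that their Frugal
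strategy reaches a Nash equilibrium in $O(\log n)$ expected rounds when
$k\ge\Delta+1$. With fewer colors an equilibrium need not be a proper coloring,
but the strategy is still well defined, and we ask how far their bound extends.
For every sufficiently large constant $k$ we construct bipartite graphs with
$\Delta\le 2k\log k$ on which, from a uniformly random initial coloring,
reaching an equilibrium takes $\Omega(n/\log n)$ rounds with high probability.
This holds for every way of playing, even a centrally coordinated one, in which
only players in conflict move, and only to colors that their neighbors are not
using. The bound is tight up to a factor $O(\log n)$, since we also prove that
the Frugal strategy reaches an equilibrium within $(k+1)n$ expected rounds on
every graph. Finally, on the complete graph with $k=\Delta+1-s$ colors, where
$1\le s\le k$, we show that the Frugal strategy takes $O(\log n)$ expected
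rounds if and only if $s=O(\log n\,(\log\log n)^2)$.
\end{abstract}

\noindent\emph{Keywords}: graph coloring; games on graphs; better-response
dynamics; lower bounds; expander graphs

\noindent\emph{MSC (2010)}: 05C15; 05C57

\section{Related work and main results}

\subsection{Notation}

Graphs are finite and simple unless they are called multigraphs. We write
$[k]=\{1,\ldots,k\}$, and $\mN(v)$ for the set of neighbors of a vertex $v$.
A \emph{$k$-coloring} of $G=(V,E)$ is any map from $V$ to $[k]$; it is
\emph{proper} if no edge is monochromatic. Logarithms are natural, and
$\Bin(N,p)$ is the binomial distribution. For a process that evolves in rounds,
$\Exp_t$ denotes expectation conditional on the first $t$ rounds.

\subsection{Related work}

The network coloring game goes back to the experiments of Kearns, Suri and
Montfort~\cite{KSM}. Chaudhuri, Chung Graham and Jamall~\cite{CCJ} proved that
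a greedy randomized strategy reaches a Nash equilibrium in $O(\log n)$ rounds
when there are at least $\Delta+2$ colors, and Pelekis and
Schauer~\cite{PelSch} sharpened their estimate. Fryganiotis, Papavassiliou and
Pelekis~\cite{FPP} saved one color by allowing a player in conflict to keep her
current color with some probability. They called the resulting rule the Frugal
strategy.

The goal set in~\cite{FPP} is convergence to a Nash equilibrium with as few
colors as possible. For a proper coloring of every graph one needs $\Delta+1$
colors, but equilibria exist for any number of colors. Moreover, a Frugal
player may always keep her color, so she is never left without a legal choice.
It thus makes sense to ask whether the theorem of~\cite{FPP} needs an
assumption on the number of colors at all.

The closest work on lower bounds that we know of is the following. Hirvonen,
Schmid, Chatterjee and Schmid~\cite{HSCS} transfer lower bounds from the
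\textsc{Local} model to best-response dynamics on graphs of bounded degree.
For the minority game, in which a player's payoff depends on her \emph{number}
of conflicts, they obtain $\Omega(\log\log n)$ rounds from a random start. They
also consider the coloring game, and show that with four colors on a torus best
responses may fail to find a proper coloring. Their transfer method cannot give
more than $\Omega(\log^* n)$ for the time to equilibrium in the coloring game
(see Remark~\ref{rem:scope}). Papp and Wattenhofer prove two polynomial lower
bounds for the minority game, on graphs of unbounded degree. One holds under
every schedule, but from a specially designed initial coloring~\cite{PW1}. The
other holds from a random initial coloring, but counts single moves under a
specially designed schedule~\cite{PW2}. Our main lower bound holds at once from
a random initial coloring, under every parallel schedule, and with bounded
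degree. We know of no earlier superlogarithmic lower bound for the Frugal
strategy.

Two ingredients of our construction are borrowed. Groups of vertices with a
common neighborhood are a basic tool in~\cite{PW2}. Protecting a signal from
noise by taking majorities along an expander is an idea from the theory of
reliable circuits, due to von Neumann~\cite{vN} and Pippenger~\cite{Pip}.

\subsection{The game with few colors: Main results}

The players are the vertices of a graph with $n$ vertices and maximum degree
$\Delta$. In round $t=1,2,\ldots$ each player $v$ picks a color
$c_t(v)\in[k]$. A color is \emph{free} for $v$ after round $t$ if no neighbor
of $v$ has picked it in that round. A player is \emph{happy}, with payoff $1$,
if her own color is free for her, and \emph{unhappy}, with payoff $0$,
otherwise. Hence a coloring is a (pure) \emph{Nash equilibrium} exactly when no
unhappy player has a free color. Let $\tau$ be the least $t$ for which $c_t$ is
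an equilibrium. If $k\ge\Delta+1$, then every player has a free color, so
$\tau$ is the first round after which everyone is happy, as in~\cite{CCJ,FPP}.

\medskip
\textbf{Frugal strategy}~\cite{FPP}. The colors $c_1(v)$ are independent and
uniform in $[k]$. From then on a happy player keeps her color. An unhappy
player picks, independently and uniformly, an element of the set formed by her
current color and her free colors.

\begin{theorem}[Fryganiotis, Papavassiliou, Pelekis~\cite{FPP}]\label{thm:fpp}
If $k\ge\Delta+1$ and all players follow the Frugal strategy, then
$\Exp(\tau)\le C(1+\log n)$ for an absolute constant $C$.
\end{theorem}

Our main lower bound applies to a much wider class of behaviors.

\medskip
\textbf{Better-response play}. A sequence $c_1,c_2,\ldots$ of $k$-colorings is
a \emph{better-response play} if, whenever $c_{t+1}(v)\ne c_t(v)$, player $v$
is unhappy after round $t$ and the color $c_{t+1}(v)$ is free for her after
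round $t$.

\begin{remark}
In a better-response play a happy player keeps her color and remains happy
forever. Any number of players may move in the same round, and their moves may
depend on the whole graph and the whole history. The Frugal strategy always
produces such a play. So does the greedy strategy of~\cite{CCJ}, if a player
with no free color stays put.
\end{remark}

\begin{theorem}\label{thm:main}
There is a constant $k_0$ such that, for all $k\ge k_0$ and $n\ge k^2$, some
bipartite graph with $n$ vertices and maximum degree at most $2k\log k$ has the
following property. If $c_1$ is a uniformly random $k$-coloring then, with
probability at least $1-1/n$, every better-response play that starts from $c_1$
satisfies
\[
\tau\ \ge\ \frac{n}{10\,k\log k\,\log n}\, .
\]
\end{theorem}

Taking $k=k_0$, we see that there is an absolute constant $C$ for which the
hypothesis of Theorem~\ref{thm:fpp} cannot be weakened to $k\ge\Delta-C$, and
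that no other rule for choosing better responses would help. For constant $k$
the bound is best possible up to a factor $O(\log n)$, as the Frugal strategy
itself shows.

\begin{theorem}\label{thm:upper}
Let $k\ge2$. On every graph with $n$ vertices, and from every initial coloring,
the Frugal strategy satisfies $\Exp(\tau)\le(k+1)n$.
\end{theorem}

A polynomial bound that is independent of the degree is not automatic. In
coordination games, better responses made simultaneously with a fixed
probability can take exponential time~\cite{PV}.

The graphs in Theorem~\ref{thm:main} have $\Delta$ of order $k\log k$. Our next
result concerns $k$ close to $\Delta$. It determines, on complete graphs, how
many colors can be removed before the logarithmic bound fails.

\begin{theorem}\label{thm:clique}
There are absolute constants $c,C>0$ such that the following holds. If the
players of the complete graph $K_n$ follow the Frugal strategy with
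$k=\Delta+1-s=n-s$ colors, where $1\le s\le k$, then
\[
\frac{c\,s}{\log^2(2s)}\ \le\ \Exp(\tau)\ \le\
C\left(\log n+\frac{s}{\log^2(2s)}\right).
\]
In particular, in this range $\Exp(\tau)=O(\log n)$ if and only if
$s=O(\log n\,(\log\log n)^2)$.
\end{theorem}

Thus removing one percent of the colors raises the time on $K_n$ to
$\Theta(n/\log^2 n)$. Finally, the argument of~\cite{FPP} gives a logarithmic
bound from an arbitrary initial coloring as well. In that version of
Theorem~\ref{thm:fpp} not even one color can be saved.

\begin{proposition}\label{prop:ladder}
Let $k=\Delta\ge3$. For infinitely many $n$ there are a bipartite graph with
$n$ vertices and maximum degree $\Delta$, and an initial $k$-coloring of it,
from which every better-response play has $\tau>n/8$.
\end{proposition}

\begin{remark}\label{rem:scope}
The restriction to better responses in Theorem~\ref{thm:main} is necessary. For
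$j=1,\ldots,k-1$ in turn, give color $j$ to a maximal independent set of the
vertices not yet colored, and give color $k$ to the rest. The result is an
equilibrium, and for constant $k$ and $\Delta$ it can be computed in
$O(\log^* n)$ rounds of the \textsc{Local} model~\cite{Linial}. We also note
that our results do not decide whether the Frugal strategy, from its random
start, takes $O(\log n)$ rounds on all graphs when $k=\Delta$.
\end{remark}

The proofs are given in the next section. Proposition~\ref{prop:ladder} is a
row of dominoes: an unhappy player has no free color until her neighbor moves.
A random initial coloring damages such a row in two ways, since some dominoes
fall on their own and others fail to pass the fall on. To prove
Theorem~\ref{thm:main} we build a row of logarithmic width that corrects both
kinds of error. Theorem~\ref{thm:upper} follows by counting monochromatic
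components. Theorem~\ref{thm:clique} rests on a different effect: the unhappy
players oscillate between two sets of colors, and only about $\log s$ of them
drop out of the oscillation in each round.

\section{Proofs of main results}

\subsection{Lower bounds for better-response play}

We begin with the dominoes.

\begin{proof}[Proof of Proposition~\ref{prop:ladder}]
Let $L$ be a multiple of $2k$. Take a ladder, that is, two paths on $L$
vertices whose $i$-th vertices are joined by an edge, called rung $i$. Give
both vertices of rung $i$ the color in $\{1,2,3\}$ congruent to $i$ modulo $3$.
Split each side of the bipartition of the ladder into groups of $k$ vertices,
and join each group completely to $k-3$ new vertices colored $4,\ldots,k$. The
graph is bipartite, has maximum degree $k$, and has $n\le4L$ vertices. The new
vertices are happy and never move.

Call a rung \emph{intact} if both its vertices have their initial color. If
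rungs $i-1,i,i+1$ are intact, then the vertices of rung $i$ have no free color.
By induction, rungs $t,\ldots,L+1-t$ are intact after round $t$. So for
$t\le L/2$ there is a least $i$ such that rungs $i$ and $i+1$ are intact after
round $t$. Rung $i-1$ is absent or not intact, and therefore the color in
$\{1,2,3\}$ congruent to $i-1$ is free for a vertex of rung $i$. This vertex is
unhappy. Hence $\tau>L/2\ge n/8$.
\end{proof}

We turn to the construction for Theorem~\ref{thm:main}. In the rest of this
subsection $k$ is sufficiently large, $n\ge k^2$, and
\[
r=193,\qquad W=\lceil\log n\rceil,\qquad
L=\left\lfloor\frac{n}{4Wk\log k}\right\rfloor
\ \ge\ \frac{n}{5k\log k\,\log n}\, .
\]

\begin{lemma}\label{lem:expander}
There is an $r$-regular bipartite multigraph $\Gamma$, whose sides are two
copies of $[W]$, with the following property. If $S$ is a subset of either side
and $|S|\le W/4$, then at most $W/12$ vertices of the other side send more than
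$r/2$ edges to $S$.
\end{lemma}
\begin{proof}
Marcus, Spielman and Srivastava~\cite{MSS} proved that, for all $r\ge3$ and
$W$, there is an $r$-regular bipartite multigraph with $W$ vertices on each
side whose nontrivial eigenvalues are at most $2\sqrt{r-1}$ in absolute value.
Let $T$ be the set of vertices in question. The expander mixing lemma gives
\[
\frac r2|T|\ \le\ \frac{r|S||T|}{W}+2\sqrt{r|S||T|}
\ \le\ \frac r4|T|+2\sqrt{r|S||T|}\, ,
\]
and so $|T|\le64|S|/r\le W/12$.
\end{proof}

We first define a weighted graph $H$, whose vertices we call \emph{nodes}. For
each $u=(i,j)\in[L]\times[W]$ take a path $u^-u^0u^+$. We call it a \emph{unit}
of \emph{stage} $i$, with \emph{center} $u^0$ and \emph{ends} $u^\pm$. For each
$i<L$ and each edge of $\Gamma$, from $j$ on the first side to $j'$ on the
second, add a new node adjacent to $(i,j)^+$ and $(i+1,j')^-$. Such a node is a
\emph{link}. The weights are
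\[
w(\text{link})=\frac1{2r},\qquad w(\text{end})=1-\frac1{4r},\qquad
w(\text{center})=\frac34,
\]
and $w(S)$ is the total weight of a set $S$ of nodes. Say that a set $Z$ of
nodes \emph{supports} the node $x$ if $w(\mN(x)\cap Z)>1$. The weights are
chosen so that the following hold.
\begin{enumerate}
\item[(W1)] Any two adjacent nodes have total weight greater than $1$.
\item[(W2)] $Z$ supports a link or a center if and only if it contains both
neighbors of that node.
\item[(W3)] $Z$ supports an end if and only if it contains the adjacent center
and more than $r/2$ adjacent links.
\item[(W4)] For every node $x$, no subset of $\mN(x)\cup\{x\}$ has weight
exactly $1$.
\end{enumerate}
To check (W4), note that such a subset contains at most $r$ links. If it has no
other node, its weight is at most $1/2$. If it has one other node, its weight
is an odd multiple of $1/(4r)$, as $r$ is odd. If it has two or more other
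nodes, its weight exceeds $1$.

The graph $G$ is obtained by replacing each node $x$ with an independent set
$B_x$ of $\lceil w(x)k\log k\rceil$ players, and each edge $xy$ with all edges
between $B_x$ and $B_y$. It is bipartite because $H$ is. Every node has at most
$r+1$ neighbors, of total weight at most $2-1/(2r)$, so $G$ has maximum degree
at most $2k\log k$. A unit $u$ and the links adjacent to $u^+$ have total
weight less than $13/4$, so $G$ has at most $4LWk\log k\le n$ vertices. We add
isolated vertices to make the number exactly $n$.

For a set $S$ of nodes, let $I(S)$ be the set of colors that $c_1$ uses on
$\bigcup_{x\in S}B_x$, and write $I(x)=I(\{x\})$. A node $x$ is \emph{typical}
if
\[
I(S)=[k]\iff w(S)>1\qquad\text{for every } S\subseteq\mN(x)\cup\{x\}.
\]
A unit is \emph{typical} if its three nodes and all links adjacent to them are
typical. The next lemma is our only use of randomness in this subsection.

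\begin{lemma}\label{lem:typical}
With probability at least $1-1/n$, every stage has at most $W/12$ atypical
units.
\end{lemma}
\begin{proof}
By the coupon collector theorem, the probability that $\alpha k\log k+O(1)$
independent uniform colors cover $[k]$ tends to $1$ for fixed $\alpha>1$, and
to $0$ for fixed $\alpha<1$, as $k\to\infty$. The typicality of a unit involves
a bounded number of sets $S$. By (W4), their weights lie in a fixed finite set
that avoids $1$. So each unit is atypical with probability at most
$\varepsilon_k$, where $\varepsilon_k$ depends only on $k$ and tends to $0$.

Whether a unit $u$ is typical depends only on the initial colors at $u$, at its
links, and at the units to which these links lead. This set of nodes meets the
corresponding set of at most $2r(r-1)$ other units of the same stage. Hence
among any $W/12$ or more units of a stage there are at least $W/(24r^2)$ whose
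sets are pairwise disjoint. A given stage therefore fails with probability at
most
\[
2^W\varepsilon_k^{W/(24r^2)}\le e^{-2W}\le n^{-2},
\]
for large $k$. There are at most $n$ stages.
\end{proof}

From now on we fix a coloring $c_1$ as in Lemma~\ref{lem:typical} and an
arbitrary better-response play that starts from it. All players of $B_x$ have
the same neighbors, and hence the same free colors. Let $Z_t$ be the set of
nodes $x$ such that the players of $B_x$ have no free color after any of the
rounds $1,\ldots,t$. Thus $Z_0$ contains all nodes and
$Z_0\supseteq Z_1\supseteq\cdots$. If $x\in Z_{t-1}$, then the colorings
$c_1,\ldots,c_t$ agree on $B_x$.

\begin{lemma}\label{lem:support}
Let $x$ be a typical node and let $t\ge1$.
\begin{enumerate}[(a)]
\item If $Z_{t-1}$ supports $x$, then $x\in Z_t$.
\item If $c_t$ is an equilibrium and $x\in Z_t$, then $Z_t$ supports $x$.
\end{enumerate}
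\end{lemma}
\begin{proof}
(a) Since $x$ is typical, $I(\mN(x)\cap Z_{t-1})=[k]$. The players at these
nodes keep their initial colors in rounds $1,\ldots,t$.

(b) Let $S=\mN(x)\cap Z_t$. By (W1) and the typicality of $x$,
\begin{equation}\label{eq:cover}
I(x)\cup I(y)=[k]\qquad\text{for every } y\in\mN(x).
\end{equation}
Consider $y\in\mN(x)\setminus S$. Let $j\le t$ be the first round after which
the players of $B_y$ have a free color, and let $\kappa$ be such a color. After
round $j$ both $B_x$ and $B_y$ still have their initial colors. Hence
$\kappa\notin I(x)$, and by~\eqref{eq:cover} some player of $B_y$ has color
$\kappa$. She is happy, and she remains happy with this color forever. So
$\kappa$ is still free for all players of $B_y$ after round $t$. As $c_t$ is an
equilibrium, all of them are then happy. In particular, $c_t$ uses no color of
$I(x)$ on $B_y$.

On the other hand $x\in Z_t$, so $c_t$ uses every color on the neighbors of
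$B_x$. It follows that $I(x)\subseteq I(S)$. In particular $S$ is nonempty, and
\eqref{eq:cover} now gives $I(S)=[k]$. Since $x$ is typical, $w(S)>1$.
\end{proof}

Part (a) implies that the middle stages stay mostly frozen for a long time. Let
$O_i(t)$ be the set of units of stage $i$ that have a node outside $Z_t$.

\begin{lemma}\label{lem:slow}
If $0\le t<i\le L-t$, then $|O_i(t)|\le W/4$.
\end{lemma}
\begin{proof}
We use induction on $t$; the sets $O_i(0)$ are empty. Let $t\ge1$. Then
$2\le i\le L-1$, and the sets $O^-=O_{i-1}(t-1)$ and $O^+=O_{i+1}(t-1)$ have
size at most $W/4$. Discard the units of stage $i$ that are atypical, those
with more than $r/2$ links to $O^-$, and those with more than $r/2$ links to
$O^+$. By Lemmas~\ref{lem:expander} and~\ref{lem:typical}, at most $W/4$ units
are discarded.

Let $u$ be one of the remaining units. Let $Q$ consist of its three nodes and
the links that join it to units outside $O^-\cup O^+$. As $r$ is odd, each end
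of $u$ is adjacent to more than $r/2$ links of $Q$. So by (W2) and (W3), every
node of $Q$ is supported by $Q\cup Z_{t-1}$, and all these nodes are typical.
If $1\le j\le t$ and $Q\subseteq Z_{j-1}$, then
$Q\cup Z_{t-1}\subseteq Z_{j-1}$, and Lemma~\ref{lem:support}(a) gives
$Q\subseteq Z_j$. Starting from $Q\subseteq Z_0$ we obtain $Q\subseteq Z_t$,
whence $u\notin O_i(t)$.
\end{proof}

Part (b) implies that in an equilibrium no stage is mostly frozen, which
completes the argument.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $c_t$ is an equilibrium, and let $Y_i$ be the set of units $u$ of
stage $i$ with $u^+\in Z_t$. Let $u\in Y_i$ be typical. We apply
Lemma~\ref{lem:support}(b) repeatedly, together with (W2) and (W3). From
$u^+\in Z_t$ we get $u^0\in Z_t$, and then $u^-\in Z_t$. Hence more than $r/2$
links adjacent to $u^-$ lie in $Z_t$, and so do the other neighbors of these
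links. In other words, $i\ge2$ and $u$ has more than $r/2$ links to $Y_{i-1}$.

Consequently $|Y_1|\le W/12$. If $|Y_{i-1}|\le W/4$, then
Lemmas~\ref{lem:expander} and~\ref{lem:typical} give $|Y_i|\le W/12+W/12$.
Thus $|Y_i|\le W/4$ for every $i$.

If $2t<L$, then Lemma~\ref{lem:slow} applies with $i=t+1$. Each of the $W$
units of that stage belongs to $O_i(t)\cup Y_i$, a set of size at most $W/2$.
This is impossible, and therefore $\tau\ge L/2\ge n/(10k\log k\log n)$.
\end{proof}

\subsection{An upper bound for the Frugal strategy}

In the remainder of the note all players follow the Frugal strategy. Let $h_t$
be the number of happy players after round $t$, and put
\[
\gamma_t=\Exp_t(h_{t+1}-h_t)\ge0 .
\]
A \emph{cluster} is a connected component of the subgraph induced by a color
class. The clusters of size one are the happy players.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $q_t$ be the number of clusters after round $t$. Condition on the first $t$
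rounds, and suppose that $t<\tau$. A player who moves in round $t+1$ takes a
free color, so she differs from every neighbor who stays. Each cluster after
round $t+1$ therefore either consists of players who moved, or consists of
players who stayed and lies inside a single old cluster. Let $D$ be the number
of old clusters all of whose members move. Then
\[
q_{t+1}\ \ge\ q_t-D+\mathbf 1\{\text{some player moves}\}.
\]
Since $t<\tau$, some player moves with probability at least $1/2$.

Let $K$ be an old cluster whose members all move with probability $\pi_K>0$.
Then $|K|\ge2$, and each $v\in K$ has $f_v$ free colors, where
$1\le f_v\le k-1$. Player $v$ is $f_v$ times as likely to move as to stay.
Hence exactly one member of $K$ stays with probability
\[
\pi_K\sum_{v\in K}\frac1{f_v}\ \ge\ \frac{2\pi_K}{k-1}\, ,
\]
and in that case this member becomes happy. Summing over $K$ gives
$2\Exp_t(D)\le(k-1)\gamma_t$.

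It follows that $\Phi_t=2q_t+(k-1)h_t$ satisfies
$\Exp_t(\Phi_{t+1}-\Phi_t)\ge1$ whenever $t<\tau$. Since
$2\le\Phi_t\le(k+1)n$, we obtain $\Exp(\min\{\tau,T\})-1\le(k+1)n-2$ for every
positive integer $T$. Let $T\to\infty$.
\end{proof}

\subsection{Complete graphs}

Let $G=K_n$, where $n=k+s$ and $1\le s\le k$. We may assume that $k\ge2$. After
round $t$, let $a_t$ be the number of unused colors, and let $b_t$ be the
number of color classes of size at least two; we call these classes
\emph{crowds}. Put
\[
m_t=a_t+b_t=k-h_t\qquad\text{and}\qquad N_t=m_t+s=n-h_t .
\]
Both sequences are non-increasing. There are $N_t\ge s$ unhappy players, and
their free colors are the $a_t$ unused ones. So $\tau$ is the first time at
which $a_t=0$. For $t<\tau$, each unhappy player takes each of her options with
probability $p=1/(a_t+1)$.

When $a_t$ is large almost every unhappy player moves. If in addition $a_t$ is
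well below $N_t/\log N_t$, then every unused color attracts a crowd, and $a_t$
and $b_t$ roughly trade places. To exploit this, define
\[
g(x)=\frac{x}{45\log x},\qquad
\rho_t=\min\left\{1,\frac{a_t}{g(N_t)},\frac{b_t}{g(N_t)}\right\},\qquad
\delta=\frac{8100\log^2s}{s}\, .
\]

\begin{lemma}\label{lem:oscillate}
Let $s$ be sufficiently large. If $\rho_t\ge1/2$ then, conditional on the first
$t$ rounds, $\rho_{t+1}\ge\rho_t-\delta$ with probability at least $1-s^{-2}$.
\end{lemma}
\begin{proof}
Write $a=a_t$, $N=N_t$ and $g=g(N)$, and note that $N\ge\max\{s,a+1\}$. The
number $J$ of unhappy players who keep their color is $\Bin(N,p)$, with mean at
most $2N/g=90\log N$. By the Chernoff bound, $J\le180\log N$ except with
probability $N^{-30}$. The color of a crowd becomes unused if none of its
members stays. So in this case
\[
a_{t+1}\ \ge\ b_t-J\ \ge\ \left(\rho_t-\frac{8100\log^2N}{N}\right)g
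\ \ge\ (\rho_t-\delta)g .
\]

Let $X$ be the number of unused colors that are picked by at least two players.
Suppose first that $a\le8g$. Then $Np\ge N/(9g)=5\log N$, and a given unused
color is picked at most once with probability at most
$N(1-p)^{N-1}\le2N^{-4}$. So $X=a$ except with probability $2N^{-3}$.

Suppose next that $a>8g$. Since $p\ge1/N$ and
$\Prb(\Bin(N,1/N)\ge2)\to1-2/e>1/4$, the mean of $X$ is at least $a/4>2g$. The
choice of one player changes $X$ by at most one. By the bounded differences
inequality~\cite{McD}, $X\ge g$ except with probability
$\exp(-2g^2/N)\le N^{-3}$.

In both cases, outside the exceptional event,
$b_{t+1}\ge X\ge\min\{a,g\}\ge\rho_tg$. As $g(N_{t+1})\le g$ and
$N^{-30}+2N^{-3}\le s^{-2}$, the lemma follows.
\end{proof}

For the upper bound we need three estimates on $\gamma_t$.

\begin{lemma}\label{lem:gamma}
Let $t<\tau$, and let $R_t$ be the number of players in crowds of size at most
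$a_t$. Then
\[
\text{(i)}\ \ \gamma_t\ge N_te^{-N_t/a_t},\qquad
\text{(ii)}\ \ \gamma_t\ge\frac{R_t}{e\,a_t},\qquad
\text{(iii)}\ \ \Exp_t(a_{t+1})\le a_t\gamma_t .
\]
\end{lemma}
\begin{proof}
Among the $m_t$ colors not held by happy players, count those that are picked
exactly once, and those that are not picked at all, in round $t+1$. Using
$a_tp=1-p$ and summing over the crowds $K$, we find
\[
\gamma_t=N_t(1-p)^{N_t}+\frac1{a_t}\sum_K|K|(1-p)^{|K|},\qquad
\Exp_t(a_{t+1})=a_t(1-p)^{N_t}+\sum_K(1-p)^{|K|}.
\]
Now (i) and (ii) follow from $1-p\ge e^{-1/a_t}$, and (iii) follows by
comparing terms.
\end{proof}

Since $m_t$ decreases by one for each new happy player, we have for every
$M\ge0$
\begin{equation}\label{eq:budget}
\Exp\Bigg(\sum_{t<\tau:\ m_t\le M}\gamma_t\Bigg)\le M .
\end{equation}
We use this to count the times $t<\tau$ according to the size of $m_t$. Recall
that $\Exp(\tau)<\infty$ by Theorem~\ref{thm:upper}.

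\begin{lemma}\label{lem:ends}
The expected number of times $t<\tau$ with $m_t>3s$ is $O(\log n)$. For every
$M\ge1$, the expected number of times $t<\tau$ with $m_t\le M$ is at most $2M$.
\end{lemma}
\begin{proof}
If $m_t>3s$, then $N_t>4s$, and $b_t\le N_t/2$ gives $a_t\ge N_t/2-s>N_t/4$.
By Lemma~\ref{lem:gamma}(i), $\Exp_t(m_{t+1})\le(1-e^{-4})m_t$. Hence
$\Prb(m_t>3s)\le k(1-e^{-4})^{t-1}$, which proves the first claim.

The times in the second claim, if there are any, form an interval
$\sigma\le t<\tau$. From $x\ge1+\log x$ we get
\[
\sum_{t=\sigma}^{\tau-2}\frac{a_{t+1}}{a_t}\ \ge\
\tau-\sigma-1+\log\frac{a_{\tau-1}}{a_\sigma}\ \ge\ \tau-\sigma-1-\log M .
\]
By Lemma~\ref{lem:gamma}(iii) and~\eqref{eq:budget}, the sum of $a_{t+1}/a_t$
over the whole interval has expectation at most $M$. So the expected length of
the interval is at most $M+1+\log M\le2M$.
\end{proof}

\begin{lemma}\label{lem:middle}
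Let $s$ be sufficiently large and put $\ell=\log s$. The expected number of
times $t<\tau$ with $s/\ell^2<m_t\le3s$ is $O(s/\ell^2)$.
\end{lemma}
\begin{proof}
These times form an interval, in which $s\le N_t\le4s$. We divide them into
four types:
\[
\text{A: } a_t>\frac{8s}{\ell};\qquad
\text{B: } s^{2/3}<a_t\le\frac{8s}{\ell};\qquad
\text{C: } \ell^3<a_t\le s^{2/3};\qquad
\text{D: } a_t\le\ell^3 .
\]
Let $T_A,T_B,T_C,T_D$ be the numbers of times of each type.

\emph{Type A.} Lemma~\ref{lem:gamma}(i) gives
$\gamma_t\ge se^{-\ell/2}=\sqrt s$. By~\eqref{eq:budget},
$\Exp(T_A)\le3\sqrt s$.

\emph{Type C.} There are $b_t\ge s/\ell^2-s^{2/3}$ crowds, and at most
$4s/\ell^3$ of them are larger than $a_t$. So $R_t\ge s/(2\ell^2)$, and
Lemma~\ref{lem:gamma}(ii) gives $\gamma_t\ge s^{1/4}$. By~\eqref{eq:budget},
$\Exp(T_C)\le3s^{3/4}$.

\emph{Type D.} A \emph{run} is a maximal interval of times of type D. If a run
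ends at time $t$, then $t$ is the last time under consideration, or $t+1$ has
type C, or $a_{t+1}>s^{2/3}$. At a time of type D the last event has
conditional probability at most $\ell^3\gamma_t/s^{2/3}$, by
Lemma~\ref{lem:gamma}(iii) and Markov's inequality. By~\eqref{eq:budget}, the
expected number of runs is thus at most
$1+3s^{3/4}+3\ell^3s^{1/3}=O(s^{3/4})$.

Let $\Psi_t=\sum_K\sqrt{|K|}$, the sum being over the crowds after round $t$.
At a time of type D we have $s/\ell^2-\ell^3\le\Psi_t\le4s$. Each unhappy
player stays with probability at most $1/2$. Applying Jensen's inequality to
the old crowds and the Cauchy--Schwarz inequality to the new ones, we obtain
\[
\Exp_t(\Psi_{t+1})\ \le\ \frac{\Psi_t}{\sqrt2}+\sqrt{a_tN_t}
\ \le\ \Psi_t-\frac{s}{4\ell^2}\, .
\]
The differences $\Psi_t-\Psi_{t+1}$ sum to at most $4s$ over each run. So
$\Exp(T_D)$ is at most $16\ell^2$ times the expected number of runs, that is,
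$\Exp(T_D)=O(s^{3/4}\ell^2)$.

\emph{Type B.} Call a time $t$ of type B \emph{smooth} if, in round $t+1$, at
most $\sqrt s$ unhappy players keep their color and each unused color is picked
at most $\sqrt s$ times. These are at most $4s$ binomial variables, each with
mean at most $4s^{1/3}$. By the Chernoff bound, a time of type B is smooth with
conditional probability at least $1-4s\,2^{-\sqrt s}\ge1/2$. So $\Exp(T_B)$ is
at most twice the expected number of smooth times.

At most $1+T_A+T_C+T_D$ smooth times are not followed by a time of type B.
Suppose that $t$ is smooth and $t+1$ has type B. Then
$b_{t+1}\le a_t+\sqrt s$, and so $m_{t+1}\le17s/\ell$. Moreover, every crowd
after round $t+1$ has size at most $\sqrt s<a_{t+1}$. Hence $R_{t+1}\ge s$, and
Lemma~\ref{lem:gamma}(ii) gives $\gamma_{t+1}\ge\ell/(8e)$.
By~\eqref{eq:budget} with $M=17s/\ell$, the expected number of such times is
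$O(s/\ell^2)$. Adding up the four types proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
If $s$ is at most an absolute constant, the lower bound follows from
$\tau\ge1$, and the upper bound from Lemma~\ref{lem:ends} with $M=3s$. So let
$s$ be large. The upper bound then follows from Lemma~\ref{lem:ends}, with
$M=s/\log^2s$, and Lemma~\ref{lem:middle}.

For the lower bound, recall that $c_1$ is uniformly random, that $k<n\le2k$,
and that $k\ge s$ is large. Thus $\Exp(a_1)=k(1-1/k)^n\ge k/8$ and
$\Exp(b_1)\ge k/4$. By the bounded differences inequality, with probability at
least $1-s^{-2}$ both $a_1$ and $b_1$ are at least $k/10\ge g(N_1)$, in which
case $\rho_1=1$. We now apply Lemma~\ref{lem:oscillate} repeatedly. With
probability at least $1-1/s$ we have $\rho_t\ge1/2$, and in particular $a_t>0$,
for all $t\le1+1/(2\delta)$. On this event
\[
\tau\ >\ \frac1{2\delta}\ =\ \frac{s}{16200\log^2s}\, ,
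\]
which gives the lower bound.
\end{proof}

\end{document}
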